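# Solvability of the Sample-based Monge-Ampère Equation on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sample-based Monge-Ampère equation of Kuang and Tabak asks for a map $x+\nabla u(x)$, with $u$ in a space of features, that matches the means of those same features on two sample sets. Its solvability is studied as the feature space grows. The setting is the flat torus, with $N$ samples from each of two different densities bounded above and below, and at most a small multiple of $N/\log N$ features.

With high probability, there is no convex solution for trigonometric features of degree $n\ge C\log N$, nor for splines on a uniform mesh finer than a fixed size. For Gaussian kernels with spacing and bandwidth of order $1/n$, where $n\ge C\sqrt{\log N}$, every convex solution is close to the identity. The logarithmic threshold is attained in dimension one. For splines, the largest $L^2$ displacement of a convex solution has the order of the mesh width.

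When the optimal potential is uniformly convex and of class $C^s$, with $s$ large, adding random features that ignore the data restores solvability and gives error $N^{-1/2+O(1/s)}$.

## 1 Introduction

Monge's problem asks for the cheapest map carrying a probability measure $\mu$ to another, $\nu$. For the quadratic cost and absolutely continuous $\mu$, Brenier [3] identified this map as the only gradient of a convex function, $T=\nabla\phi$, for which

$$\int F(T(x))\,d\mu(x)=\int F(y)\,d\nu(y) \tag{1.1}$$

holds for all test functions $F$. The periodic version is due to Cordero-Erausquin [4].

When the measures are known through samples, Kuang and Tabak [11] replace (1.1) by a finite system. They choose a space $V$ of feature functions, write $\phi=|x|^2/2+u$ with $u\in V$, and require

$$\sum_{i=1}^N F\big(x_i+\nabla u(x_i)\big)=\sum_{i=1}^N F(y_i)\qquad\text{for all }F\in V. \tag{1.2}$$

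This is their sample-based Monge-Ampère equation, which they interpret as a finite element method. It has as many unknowns as equations. Under a rank condition, they prove that it has a convex solution when the two sample sets have sufficiently close feature means [11, Theorem 3.5], without giving an explicit bound on how close. Their algorithms solve a chain of such local problems.

The finite element interpretation raises a question. Fix $\mu\ne\nu$, and enrich $V$ while keeping its dimension well below $N$. Does (1.2) continue to have a solution near the optimal map?

We know of no earlier answer. For four moments on the line, (1.2) is close to Fleishman's power method [8], which cannot reach every moment vector. Essid, Laefer and Tabak [7] replace prescribed features by adaptive ones. If moment constraints are imposed on a transfer plan that is otherwise free, the problem stays feasible, and it converges under suitable assumptions as constraints are added [2, 6]. Variational estimators over spaces of potentials approximate smooth optimal maps at a power of $N$ [10]. These results suggest a positive answer.

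We show that, on the torus, the answer is negative for the usual features. For densities bounded above and below, and $\dim V\le N/(C\log N)$, the following hold with high probability.

| Features | Range | Convex solutions of (1.2) |
|---|---|---|
| Trigonometric, degree $n$ | $n\ge C\log N$ | none |
| Splines, mesh $1/n$ | $n\ge n_0$, independent of $N$ | none |
| Gaussians, spacing $1/n$, bandwidth $\kappa/n$ | $n\ge C_\delta\sqrt{\log N}$ | all within $\delta$ of the identity |

No smoothness of the densities prevents this. The cause is a local imbalance between equations and unknowns. An optimal map other than the identity stretches some region onto a larger one. The features located in the larger region supply equations, but only those located in the smaller region supply unknowns that affect them. This subsystem is overdetermined, and sampling noise makes it inconsistent.

Counting functions concentrated on a set goes back to Landau [12]. For linear problems, the instability of square truncations is familiar from sampling theory [1], and truncations of composition operators are studied in [9]. Here the count is used to exclude solutions of the nonlinear equation, including those far from any point of linearization.

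We also give a remedy that keeps the form of (1.2). For smooth data, enlarging the trigonometric space by random features makes the equation solvable at degrees that are a power of $N$. This use of randomness is in the spirit of smoothed analysis [14].

Section 2 defines localized feature spaces. Section 3 proves the nonexistence results and bounds the size of a local problem for splines. Section 4 proves the sharpness statements and analyzes the random features. Section 5 lists limitations and open questions.

## 2 The sample-based equation and its feature spaces

This section fixes the setting, collects some facts about convex potentials, and isolates the property of the features on which Section 3 depends.

### 2.1 The formulation on the torus

Functions on $\mathbb T=\mathbb R^d/\mathbb Z^d$ are identified with periodic functions on $\mathbb R^d$. Throughout, the pairs $(x_i,y_i)$, $i=1,\dots,N$, are i.i.d., with $N\ge2$. We assume that, for some $\lambda\in(0,1]$:

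1. the laws $\mu$ of $x_i$ and $\nu$ of $y_i$ have densities between $\lambda$ and $1/\lambda$;
2. the conditional law of $y_i$ given $x_i$ has density at most $1/\lambda$.

The second condition follows from the first when the two sample sets are independent. Positive constants $c,C$ may change from line to line and never depend on $n$ or $N$.

**Definition 2.1** (Feature space). A *feature space* $V$ is a finite-dimensional space of functions on $\mathbb T$ with Lipschitz gradient, taken modulo constants. It carries the Euclidean norm $\|F\|=\|\nabla F\|_{L^2(\mathbb T)}$. We write $M=\dim V$ and $S_u(x)=x+\nabla u(x)$.

A periodic function $u$ is a *convex potential* if $\phi=|x|^2/2+u$ is convex on $\mathbb R^d$. A *convex solution* is a solution of (1.2) that is a convex potential. For a convex potential, put

$$\bar u(y)=\min_{z\in\mathbb R^d}\Big(u(z)+\tfrac12|z-y|^2\Big).$$

Then $\bar u\le u$ and $\|\bar u-\bar v\|_\infty\le\|u-v\|_\infty$. The relation $x+p\in\partial\phi(x)$ is equivalent to

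$$u(z)\ge u(x)+p\cdot(z-x)-\tfrac12|z-x|^2\qquad\text{for all }z. \tag{2.1}$$

It is also equivalent to $x$ being a minimizer in the definition of $\bar u(x+p)$. If $u$ is $C^1$, it means $p=\nabla u(x)$.

Taking $z=x\pm e_j$ in (2.1) gives $|p_j|\le1/2$. Hence $u$, and with it $\bar u$, is $\sqrt d/2$-Lipschitz. Moreover,

$$u(x+p)\ge\bar u(x+p)=u(x)+\tfrac12|p|^2, \tag{2.2}$$

$$(u-\bar u)(x+p/2)\ge\tfrac14|p|^2. \tag{2.3}$$

For (2.3), combine (2.1) at $z=x+p/2$ with $\bar u(x+p/2)\le u(x)+|p|^2/8$.

### 2.2 Localized feature spaces

We say that a subspace $W\subset V$ is *$\varepsilon$-concentrated in* $O\subset\mathbb T$ if

$$|\nabla F(x)|\le\varepsilon\|F\|,\qquad |F(x)-F(x')|\le\varepsilon\|F\|$$

for all $F\in W$ and $x,x'\notin O$.

**Definition 2.2** (Localized sequence). Feature spaces $V_n$ of dimensions $M_n\to\infty$ are *localized at rate* $\omega_n\in(0,\infty]$ if the following two conditions hold.

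**(L1)** For some $\Lambda\ge1$ and all $F\in V_n$,

$$\|\nabla F\|_\infty\le\Lambda\sqrt{M_n}\,\|F\|,\qquad \operatorname{Lip}(\nabla F)\le\Lambda M_n^{\Lambda}\|F\|.$$

**(L2)** There is a probability measure $\sigma$ with full support on $\mathbb T$ with the following property. For every open $O$ and $\theta>0$ there is $c>0$ such that, for large $n$, some subspace of $V_n$ of dimension at least $(\sigma(O)-\theta)M_n$ is $e^{-c\omega_n}$-concentrated in $O$.

The measure $\sigma$ describes where the features are placed. It need not be uniform, although it is uniform in the following examples.

**Lemma 2.3.** *The following sequences are localized.*

*(I) The real trigonometric polynomials $H_n$ with frequencies $|k|_\infty\le n$, at rate $\omega_n=n$.*

*(II) The span of the periodized Gaussians of bandwidth $\kappa/n$ centered on the grid $n^{-1}\mathbb Z^d$, for fixed $\kappa>0$, at rate $\omega_n=n^2$.*

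*(III) The periodic tensor-product splines of fixed degree $q\ge2$ and class $C^{q-1}$ on that grid, at rate $\omega_n=\infty$.*

*Proof.* In each case we use functions $F_z$ indexed by a regular grid. Given $O$ and a small $\rho>0$, let $I$ consist of the grid points at distance greater than $\rho$ from $O^c$, with one point removed if $I$ would be the whole grid. The lower limit of the proportion of grid points in $I$ approaches $|O|$ or more as $\rho\to0$. We check (L2) on the span of $\{F_z\}_{z\in I}$.

For (I), condition (L1) follows from the Cauchy-Schwarz inequality for Fourier coefficients. Let $r=\lceil\rho n\rceil$ and $m=n-r$. Let $D_m$ be the Dirichlet kernel of degree $m$, normalized by $D_m(0)=1$. On the grid of spacing $1/(2m+1)$, put

$$F_z(x)=\prod_{j=1}^d D_m(x_j-z_j)\cos^{2r}\pi(x_j-z_j)\in H_n .$$

Then $F_z(z')=\delta_{zz'}$. At distance at least $\rho$ from $z$, we have $|F_z|+|\nabla F_z|\le Cne^{-cn}$. A combination $F=\sum_{z\in I}c_zF_z$ vanishes at a grid point outside $I$, so

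$$|c_z|=|F(z)|\le C\sqrt{M_n}\,\|F\|.$$

The span therefore has dimension $|I|$ and is $e^{-cn/2}$-concentrated in $O$ for large $n$. The grid has $((1-\rho)^d+o(1))M_n$ points, which proves (L2).

For (II), let $F_z$ be the kernels and $F=\sum c_zF_z$. Then

$$\hat F(k)=(2\pi\kappa^2/n^2)^{d/2}e^{-2\pi^2\kappa^2|k|^2/n^2}\sum_zc_ze^{-2\pi ik\cdot z}.$$

Keeping the frequencies $k\in[n,2n)^d$ and using the discrete Parseval identity gives $\|F\|^2\ge cn^{2-d}\sum c_z^2$. Thus $M_n=n^d$ and $\max|c_z|\le Cn^{d/2-1}\|F\|$. The bounds $\sum_z|D^jF_z|\le Cn^j$, $j=1,2$, give (L1). The Gaussian tails give (L2).

For (III), equivalence of norms on polynomials gives, on each mesh cube $Q$,

$$\sup_Q|\nabla F|+n^{-1}\sup_Q|D^2F|\le Cn^{d/2}\|\nabla F\|_{L^2(Q)}. \tag{2.4}$$

This gives (L1). The B-splines $F_z$ form a basis, sum to one, and are supported in cubes $Q_z$ of side $(q+1)/n$. Hence $M_n=n^d-1$, and every proper subset of them is independent modulo constants. For large $n$, their span over $I$ is $0$-concentrated in $O$. □

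## 3 Nonexistence for localized features

We first state the results and discuss their meaning. We then estimate the probability that an overdetermined subsystem is satisfied, and show that convex potentials produce such subsystems.

### 3.1 The main theorems

**Theorem 3.1.** *Let $V_n$ be localized at rate $\omega_n$. Fix $\delta>0$ and a nonconstant $C^1$ convex potential $u^*$. There are $C,n_0,\delta_0>0$ such that, whenever*

$$n\ge n_0,\qquad \omega_n\ge C\log N,\qquad M_n\le \frac{N}{C\log N}, \tag{3.1}$$

*the following hold for (1.2) on $V_n$ with probability at least $1-2/N$.*

*(I) Every convex solution satisfies $\|\nabla u\|_\infty\le\delta$.*

*(II) No solution, convex or otherwise, satisfies $\|\nabla u-\nabla u^*\|_\infty\le\delta_0$.*

**Corollary 3.2.** *Suppose that $\mu\ne\nu$. There are $C,n_0$ with the following property. Let $V$ be either $H_n$ with $n\ge C\log N$, or the spline space with $n\ge n_0$, and let $\dim V\le N/(C\log N)$. Then, with probability at least $1-C/N$, equation (1.2) has no convex solution.*

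For splines, the bound on the displacement can be made quantitative.

**Theorem 3.3.** *Let $V$ be the spline space of degree $q$, with $n\ge q+2$ and $\dim V\le N/(C\log N)$ for a sufficiently large $C$. With probability at least $1-1/N$, every convex solution satisfies*

$$\|\nabla u\|_{L^2(\mathbb T)}\le C_1/n,$$

*where $C_1$ depends only on $d$ and $q$.*

These results apply well below the overfitting regime $M>dN$ excluded in [11]. Trigonometric features fail already at $M\asymp(\log N)^d$. A fixed fine spline space fails however many samples are supplied. When $\mu\ne\nu$ and the optimal map is continuous, part (II) excludes all solutions in a fixed uniform neighborhood of it.

The results also apply to a local problem of the algorithm in [11]. Suppose that independent sample sets are initially paired one to one at random, and that $K$ steps are used. The first local problem has targets $x_i+[y_i-x_i]/K$, where $[\cdot]$ is the representative in $[-1/2,1/2)^d$. These data satisfy our assumptions with $\lambda^2K^{-d}$ in place of $\lambda$. For every fixed $K$, Corollary 3.2 therefore applies to this first step, provided its target law differs from $\mu$.

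### 3.2 Overdetermined subsystems

In this subsection, $V$ satisfies (L1) and $M\le N$. Let $\mathcal G$ be the event that

$$\sum_{i=1}^N|\nabla F(y_i)|^2\ge\|F\|^2\qquad\text{for all }F\in V.$$

We use the matrix Chernoff inequality [15]. It states that if independent positive semidefinite $M\times M$ matrices have norm at most $R$, and the expectation of their sum is at least $mI$, then the sum is at least $mI/2$ except with probability at most $Me^{-m/(8R)}$. Here $R=\Lambda^2M$ and $m=\lambda N$. Consequently, for $C$ large,

$$\mathbb P(\mathcal G^c)\le1/N\qquad\text{if }M\le N/(C\log N). \tag{3.2}$$

On $\mathcal G$, the right-hand sides of (1.2) are unlikely to fall in any prescribed small ball.

**Lemma 3.4.** *Let $F_1,\dots,F_m\in V$ be orthonormal, and put $b(y)=\sum_i(F_1(y_i),\dots,F_m(y_i))$. For every $r>0$ and every $b_0\in\mathbb R^m$ that is a function of $x_1,\dots,x_N$,*

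$$\mathbb P\big(\mathcal G\cap\{|b(y)-b_0|\le r\}\big)\le(N^Cr)^m,$$

*with $C=C(d,\lambda,\Lambda)$.*

*Proof.* Condition on the $x_i$. On $\mathcal G$, the $m\times dN$ matrix $Db$ satisfies $|Db^{T}\alpha|\ge|\alpha|$ for all $\alpha$. Choose $m$ columns forming a matrix $B$ of largest absolute determinant. By Cramer's rule, $Db=BR$, where the entries of $R$ lie in $[-1,1]$. Thus $\|R\|\le dN$, and the least singular value of $B$ satisfies

$$s_{\min}(B)\ge1/(dN). \tag{3.3}$$

Fix one of the at most $(dN)^m$ choices of columns, and freeze all other coordinates of $y$. By (L1), $Db$ is $N^C$-Lipschitz. We can therefore divide $[0,1)^m$ into at most $N^{Cm}$ cubes, on each of which $B$ varies by at most $1/(2dN)$ in norm.

If (3.3) holds at some point of a cube, integration along segments gives

$$|b(y)-b(y')|\ge\frac{|y-y'|}{2dN}$$

throughout that cube. The part of the cube where $|b-b_0|\le r$ has diameter at most $4dNr$, and hence volume at most $(4dNr)^m$.

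The chosen coordinates belong to at most $m$ of the points $y_i$, whose joint conditional density is at most $\lambda^{-m}$. Integrating over the frozen coordinates, and summing over cubes and choices of columns, proves the bound. □

The next proposition is a nonlinear form of the elementary half of the Frobenius-König theorem: an $M\times M$ matrix with an $m_1\times m_2$ block of zeros is singular when $m_1+m_2>M$.

**Proposition 3.5.** *Let $W_1,W_2\subset V$ be $\varepsilon$-concentrated in $O_1,O_2$ respectively, where $0\le\varepsilon\le1$. Suppose that*

$$k=\dim W_1+\dim W_2-M>0.$$

*Let $\mathcal S$ be the set of $u\in V$ with $\|u\|\le\sqrt d$ and $S_u(O_2)\cap O_1=\emptyset$. Then*

$$\mathbb P\big(\mathcal G\text{ holds and }\mathcal S\text{ contains a solution of (1.2)}\big)\le N^{CM}\varepsilon^k,$$

*with $C=C(d,\lambda,\Lambda)$.*

*Proof.* It suffices to treat $\varepsilon>0$, since $0$-concentration implies $\varepsilon$-concentration for every $\varepsilon>0$.

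Let $P$ be the orthogonal projection onto $W_2^\perp$. Choose a maximal set $\mathcal N\subset\mathcal S$ whose projections are $\varepsilon$-separated. This set does not depend on the data, and a comparison of volumes gives

$$|\mathcal N|\le(3\sqrt d/\varepsilon)^{M-\dim W_2}.$$

For $u\in\mathcal S$, choose $v\in\mathcal N$ with $\|P(u-v)\|\le\varepsilon$. Let $F\in W_1$ have norm one. We compare $F(S_ux)$ with $F(S_vx)$ in two cases.

If $x\notin O_2$, splitting $u-v$ into its components in $W_2^\perp$ and $W_2$ gives

$$|S_ux-S_vx|\le(\Lambda\sqrt M+2\sqrt d)\,\varepsilon .$$

By (L1), the two values of $F$ differ by at most $N^C\varepsilon$.

If $x\in O_2$, both $S_ux$ and $S_vx$ lie outside $O_1$. The two values of $F$ then differ by at most $\varepsilon$.

Now form $b$ from an orthonormal basis of $W_1$. If $u$ solves (1.2), then

$$|b(y)-b(S_vx_1,\dots,S_vx_N)|\le N^C\varepsilon.$$

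Lemma 3.4 and a union bound over $v$ bound the probability in question by

$$(3\sqrt d/\varepsilon)^{M-\dim W_2}(N^C\varepsilon)^{\dim W_1}\le N^{CM}\varepsilon^k. \qquad\square$$

### 3.3 Every nonconstant convex potential creates an imbalance

*Proof of Theorem 3.1.* Let $v$ be a nonconstant convex potential. By (2.3), the continuous function $v-\bar v\ge0$ is positive somewhere. Since $\sigma$ has full support,

$$0<\int(v-\bar v)\,d\sigma=\int_{\mathbb R}\big[\sigma(\bar v<t)+\sigma(v>t)-1\big]\,dt .$$

Hence there are $t\in\mathbb R$ and $\gamma,\theta>0$ such that the open sets

$$O_1=\{\bar v<t-\gamma\},\qquad O_2=\{v>t+\gamma\}$$

satisfy

$$\sigma(O_1)+\sigma(O_2)\ge1+3\theta. \tag{3.4}$$

Let $u$ be a $C^1$ convex potential with $\|u-v\|_\infty<\gamma$. For $x\in O_2$, (2.2) gives

$$\bar v(S_ux)>\bar u(S_ux)-\gamma\ge u(x)-\gamma>t-\gamma .$$

Therefore

$$S_u(O_2)\cap O_1=\emptyset,\qquad \|u\|\le\sqrt d. \tag{3.5}$$

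Consider the convex potentials of mean zero with $\max(v-\bar v)\ge\delta^2/4$. They form a closed, uniformly Lipschitz family, which is compact in the uniform norm. By (2.3), this family contains every convex solution violating (I), after subtraction of its mean. A finite cover thus yields finitely many pairs $(O_1,O_2)$ satisfying (3.4), such that every solution violating (I) satisfies (3.5) for one of them.

For (II), add the pair constructed from $v=u^*$. On its set $O_2$ we have $\bar v(S_vx)>t+\gamma$. Since $\bar v$ is Lipschitz, (3.5) holds for every $u$ with $\|\nabla u-\nabla u^*\|_\infty\le\delta_0$, once $\delta_0$ is small. Convexity of $u$ is not needed here.

We now have $J$ pairs, with $J$ independent of $n$ and $N$, and may take a common $\theta$. For large $n$, condition (L2) provides, for each pair, subspaces to which Proposition 3.5 applies with $k\ge\theta M_n$ and $\varepsilon=e^{-c\omega_n}$. The probability that $\mathcal G$ holds and (I) or (II) fails is at most

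$$J\exp\big(M_n(C'\log N-c\theta\omega_n)\big).$$

For sufficiently large $C$ and $n_0$ in (3.1), this is at most $JN^{-M_n}\le1/N$. Adding (3.2) completes the proof. □

*Proof of Corollary 3.2.* Choose a trigonometric polynomial $f$ with $\int f\,d(\nu-\mu)=1$. For large $n$ there is a feature $F$ with $\|F-f\|_\infty\le1/8$. In the spline case, take $F=\sum_z f(z)F_z$.

Apply Theorem 3.1(I) with $\delta\operatorname{Lip}(f)\le1/4$. On the event given there, any convex solution forces

$$\Big|\frac1N\sum_i\big(f(y_i)-f(x_i)\big)\Big|\le\frac12 .$$

The average has expectation one. By Chebyshev's inequality, this has probability at most $C/N$. □

### 3.4 The size of a local problem for splines

For compactly supported features, an excess of a single equation is enough. This allows us to use all level sets of the potential at once.

*Proof of Theorem 3.3.* Let $I_1,I_2$ be sets of grid points with $|I_1|+|I_2|>n^d$. The span $W_j$ of the B-splines indexed by $I_j$ has dimension $\min(|I_j|,n^d-1)$, so $\dim W_1+\dim W_2>M$. It is $0$-concentrated in $O_j=\bigcup_{z\in I_j}Q_z$.

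There are finitely many such pairs. By Proposition 3.5, almost surely on $\mathcal G$, the set $S_u(O_2)$ meets $O_1$ for all of them and for every convex solution $u$.

Fix such a solution. For $t\in\mathbb R$, take

$$I_1=\{z:\max_{Q_z}\bar u<t\},\qquad I_2=\{z:\min_{Q_z}u\ge t\}.$$

By (2.2), $S_u(O_2)$ misses $O_1$. Hence $|I_1|\le n^d-|I_2|$. Integrating the difference of the two sides over $t$ gives

$$\sum_z\min_{Q_z}u\le\sum_z\max_{Q_z}\bar u. \tag{3.6}$$

Let $\eta=\sqrt d\,(q+1)/n$ be the diameter of the cubes. Inequality (2.1), and the concavity of $\bar u-|x|^2/2$, show that for almost every $x\in Q_z$,

$$u(x)-\min_{Q_z}u\le\eta|\nabla u(x)|+\frac{\eta^2}2,\qquad \max_{Q_z}\bar u-\bar u(x)\le\eta|\nabla\bar u(x)|+\frac{\eta^2}2 .$$

The cubes cover almost every point equally often. Averaging over them and using (3.6), we obtain

$$\Delta:=\int_{\mathbb T}(u-\bar u)\le\eta\big(\|u\|+\|\bar u\|\big)+\eta^2. \tag{3.7}$$

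For two points $(x,y)$ and $(x',y')$ in the graph of $\partial\phi$, monotonicity gives

$$\max(|x-x'|,|y-y'|)\le|(x+y)-(x'+y')|.$$

Thus the midpoint maps $x\mapsto x+\nabla u(x)/2$ and $y\mapsto y-\nabla\bar u(y)/2$, the latter defined almost everywhere, have $2$-Lipschitz inverses on their images. Both commute with integer translations. Each therefore pushes Lebesgue measure on $\mathbb T$ to a measure of density at most $2^d$.

Integrating (2.3) in these two parametrizations gives $\|u\|^2,\|\bar u\|^2\le2^{d+2}\Delta$. With (3.7), this yields $\Delta\le C\eta^2$, and then $\|u\|\le C\eta$. The probability bound is (3.2). □

## 4 Existence of solutions

We begin with a quantitative inverse function argument. We apply it first to test the sharpness of Section 3, and then to a family of features that avoids the obstruction.

### 4.1 A general existence lemma

Suppose that $\nu=T_\sharp\mu$, where $T=S_{u^*}$ is Lipschitz and $(1-\alpha)|x|^2/2+u^*$ is convex for some $\alpha\in(0,1]$. The linearization of (1.1) at $T$ is the bilinear form

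$$a(w,F)=\int\nabla F(Tx)\cdot\nabla w(x)\,d\mu(x).$$

Define

$$\beta(V)=\min_{w\in V,\ \|w\|=1}\ \max_{F\in V,\ \|F\|=1}a(w,F),\qquad \|f\|_*=\|\nabla f\|_\infty+\operatorname{Lip}(\nabla f).$$

**Lemma 4.1.** *Suppose that $\|F\|_*\le L\|F\|$ on $V$, with $L\ge\max(M,d)$, and that $\beta(V)\ge\beta$, with $0<\beta\le1$. Put $e=\min_{v\in V}\|v-u^*\|_*$. If $\tau>0$ and*

$$e+\tau\le\frac{\alpha\beta^2}{6L^6},$$

*then, with probability at least $1-2/(N\tau^2)$, there is a convex solution with*

$$\|u-u^*\|_*\le3L^4(e+\tau)/\beta.$$

*Proof.* Let $v$ attain $e$. Define $G:V\to V^*$ by

$$G(u)(F)=\frac1N\sum_i\big[F(S_ux_i)-F(y_i)\big].$$

Consider the functional $F\mapsto N^{-1}\sum_i[F(Tx_i)-F(y_i)]$, and the difference between $a$ and its empirical version. Both have mean zero. Summing variances in an orthonormal basis bounds each mean square norm by $L^6/N$. Hence both norms are at most $L^3\tau$ with the stated probability.

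On this event, with $\rho=L^3(e+\tau)$,

$$\|G(v)\|\le\rho,\qquad \|DG(u)-a\|\le\rho+L^3\|u-v\|.$$

Regard $a$ as an operator $V\to V^*$, whose inverse has norm at most $1/\beta$. On the ball of radius $2\rho/\beta$ around $v$, we have $\|DG-a\|\le3L^3\rho/\beta\le\beta/2$. The map $u\mapsto u-a^{-1}G(u)$ is therefore a contraction of this ball into itself. Its fixed point solves (1.2) and satisfies the stated bound. That bound is at most $\alpha/2$, so the solution is convex. □

### 4.2 Sharpness of the thresholds

**Theorem 4.2.** *Let $\mu$ be uniform.*

*(I) Let $d=1$ and $\nu=(S_{u^*})_\sharp\mu$, where $u^*$ is a nonconstant trigonometric polynomial with $1+(u^*)''>0$. There is $c>0$ such that, for large $N$ and $\deg u^*\le n\le c\log N$, equation (1.2) on $H_n$ has a convex solution with $\|u-u^*\|_*\le N^{-1/8}$, with probability at least $1-2N^{-1/2}$.*

*(II) For splines in any dimension there is $c=c(d,q)>0$ with the following property. For each large $n$ there is a target $\nu$, with density between $1/2$ and $2$, such that a convex solution with $\|\nabla u\|_{L^2}\ge c/n$ exists with probability tending to one as $N\to\infty$.*

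Part (I) shows that the order $\log N$ in Theorem 3.1 and Corollary 3.2 cannot be lowered in general. Part (II) shows that the order $1/n$ in Theorem 3.3 is optimal.

*Proof of (I).* We bound $\beta(H_n)$ by the classical method of matching sign changes. Let $w\in H_n$ have norm one. Its derivative $g=w'$ has mean zero, so it changes sign at points $t_1,\dots,t_{2r}\in[0,1)$, with $1\le r\le n$. Put

$$P(x)=\pm\prod_j\sin\pi(x-t_j),\qquad \tilde P(y)=\pm\prod_j\sin\pi(y-Tt_j),$$

with the common sign chosen so that $Pg\ge0$. Both are trigonometric polynomials of degree $r$.

The map $T$ is an increasing bi-Lipschitz map of the circle. Hence $\sin\pi(Tx-Tt)/\sin\pi(x-t)\ge c_0$ for some $c_0\in(0,1]$. Choose $F\in H_n$ with $F'=\tilde P-\int\tilde P$, so that $\|F\|\le1$. Using $\int g=0$, Jensen's inequality, and $\int_0^1\log|\sin\pi x|\,dx=-\log2$, we get

$$a(w,F)=\int\tilde P(Tx)g(x)\,dx\ge c_0^{2n}\int|Pg|\ge c_0^{2n}4^{-n}\exp\int\log|g|.$$

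Mahler's inequality [13] states that the sum of the absolute values of the coefficients of a polynomial of degree at most $m$ is at most $2^m$ times its geometric mean modulus on the unit circle. It gives $\exp\int\log|g|\ge4^{-n}\|g\|_{L^2}=4^{-n}$. Therefore

$$\beta(H_n)\ge(c_0/4)^{2n}.$$

Apply Lemma 4.1 with $e=0$, $L=Cn^{3/2}$ and $\tau=N^{-1/4}$. For $c$ small and $N$ large, its hypothesis holds and its error bound is at most $N^{-1/8}$. □

*Proof of (II).* Let $f_n=\sum_z\sin(2\pi z_1)F_z$. Derivatives of a spline are averages of difference quotients of its coefficients, so $\|f_n\|_*\le C$. Also $f_n\to\sin2\pi x_1$ uniformly, so $\|f_n\|\ge c$ by Poincaré's inequality.

Take $u^*=\epsilon f_n/n$ and $\nu=(S_{u^*})_\sharp\mu$. For a small fixed $\epsilon$, the density bounds hold and we may take $\alpha=1/2$. Summing (2.4) over neighboring mesh cubes gives

$$\|(\nabla w)\circ T-\nabla w\|_{L^2}\le C\epsilon\|w\|.$$

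After decreasing $\epsilon$, we have $a(w,w)\ge\|w\|^2/2$. Lemma 4.1, with $e=0$ and $\tau=N^{-1/4}$, gives convex solutions converging to $u^*$ in probability. □

### 4.3 Random features

Let $\ell=\dim H_n$. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_{2\ell}$ in the Euclidean space $E=(H_{n^2},\|\cdot\|)$, independently of the samples, and put

$$\tilde V_n=H_n+\operatorname{span}(\xi_1,\dots,\xi_{2\ell}).$$

The added features use no information about $\mu$, $\nu$ or $T$. They are spread over the whole torus, so they connect equations in expanding regions with unknowns in contracting ones.

**Theorem 4.3.** *There is $s_0=s_0(d)\ge3$ with the following property. Suppose that $\nu=(S_{u^*})_\sharp\mu$, where $u^*\in C^s$ for an integer $s>s_0$ and $I+D^2u^*>0$. If $n$ is large and $N\ge n^{2s_0}$, then, with probability at least $1-C/n$, equation (1.2) on $\tilde V_n$ has a convex solution satisfying*

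$$\|u-u^*\|_*\le n^{s_0}\big(n^{-s}+N^{-1/2}\big).$$

*For $n=\lfloor N^{1/(2s)}\rfloor$, the error is at most $CN^{-1/2+s_0/(2s)}$.*

By comparison, for $\mu\ne\nu$ and $\dim H_n\le N/(C\log N)$, Corollary 3.2 confines convex trigonometric solutions to degree $O(\log N)$. If the Fourier coefficients of $u^*$ are comparable to a negative power of the frequency, the error of such solutions is at least a negative power of $\log N$.

The theorem follows from Lemma 4.1 and the next estimate. Its difficulty is that the same random functions serve as both trial and test functions.

**Proposition 4.4.** *Suppose that $u^*\in C^3$ and $I+D^2u^*>0$. There is $s_1=s_1(d)$ such that, for large $n$,*

$$\mathbb P\big(\beta(\tilde V_n)\ge n^{-s_1}\big)\ge1-C/n.$$

*Proof.* In this proof, exponents of $n$ depend only on $d$. Other constants are absorbed by taking $n$ large. Define $A:E\to E$ by $\langle Aw,F\rangle=a(w,F)$. The density bounds give $\|A\|\le1/\lambda$.

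*Step 1: two properties of $A$.* We claim that, for large $n$:

(a) $\|Aw\|\ge c\|w\|$ and $\|A^Tw\|\ge c\|w\|$ for all $w\in H_n$;

(b) $\langle Af,f\rangle\ge c\|f\|^2$ on a subspace $E_+\subset E$ of dimension $3\ell$.

The map $T$ is a $C^2$ diffeomorphism of $\mathbb T$ with symmetric positive definite derivative. Hence $\|w\circ T^{\pm1}\|$ is comparable to $\|w\|$, and

$$a(w,w\circ T^{-1})=\int(DT)^{-1}\nabla w\cdot\nabla w\,d\mu\ge c\|w\|^2. \tag{4.1}$$

If $\|D^2w\|_{L^2}\le Cn\|w\|$, the same type of bound holds for $w\circ T^{\pm1}$. Projection onto $E$ then changes each of these three functions by at most $C\|w\|/n$. Applying this with (4.1), first to $w\in H_n$ and then with $w\circ T$ in place of $w$, proves (a).

If $T$ is the identity, (b) is immediate. Otherwise choose $x$ with $\nabla u^*(x)\ne0$. By (2.2), $u^*(T^2x)\ge u^*(Tx)>u^*(x)$. Since $T$ is injective, the points $x,Tx,T^2x$ are distinct. There is thus a ball $U$ for which $U,TU,T^2U$ are disjoint.

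Place in $U$ a family of $3\ell$ disjointly supported translates of a smooth bump rescaled to radius $c/n$. For $w$ in their span, set $f=w+w\circ T^{-1}$. The disjointness of $U,TU,T^2U$ eliminates three of the four terms in $a(f,f)$, leaving

$$a(f,f)=a(w,w\circ T^{-1})\ge c\|f\|^2.$$

Since $\|D^2w\|_{L^2}\le Cn\|w\|$, projecting these functions onto $E$ proves (b).

*Step 2: reduction to the random coordinates.* Let $B:\mathbb R^{3\ell}\to E$ have as columns an orthonormal basis of $H_n$, followed by the $\xi_j$. It is almost surely injective. Put $J=B^TAB$. Testing $B\zeta$ against $BJ\zeta$ shows that

$$\beta(\tilde V_n)\ge s_{\min}(J)/\|B\|^2. \tag{4.2}$$

By Markov's inequality, $\|B\|\le n^C$ except with probability $1/n$.

We may assume that $J$ and its principal submatrices are almost surely invertible. Indeed, replacing $A$ by $A+\gamma I$ makes their determinants nonzero polynomials in $\gamma$. By Fubini's theorem, the assumption holds for almost every $\gamma$. Properties (a) and (b), and all bounds below, are uniform for small $\gamma$. The resulting probability bound on $s_{\min}(J)$ passes to $\gamma=0$ by continuity and Fatou's lemma.

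The first $\ell$ columns of $J$ contain a block of the form $\Gamma R$. Here $\Gamma$ is a standard Gaussian $2\ell\times\ell$ matrix, and $s_{\min}(R)\ge c$ by (a). By [5, Theorem II.13],

$$\mathbb P\big(s_{\min}(\Gamma)<\sqrt{2\ell}-\sqrt\ell-t\big)\le e^{-t^2/2}.$$

Thus, except with probability $2e^{-c\ell}$, the first $\ell$ columns of $J$ have least singular value at least $c$, and so do its first $\ell$ rows.

Let $X$ be the lower right $2\ell\times2\ell$ block of $J^{-1}$. The identity $J^{-1}J=I$, with the bound on the first rows of $J$, bounds the last $2\ell$ rows of $J^{-1}$ in terms of $X$. The identity $JJ^{-1}=I$, with the bound on the first columns, then bounds the remaining rows. Together they give

$$\|J^{-1}\|\le C(1+\|J\|)^2(1+\|X\|). \tag{4.3}$$

*Step 3: the entries of $X$.* Select two of the random columns, $\xi$ and $\xi'$, and condition on the matrix $B_0$ of all other columns. Put

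$$\Sigma=A-AB_0(B_0^TAB_0)^{-1}B_0^TA.$$

By the Schur complement formula, the corresponding $2\times2$ block of $X$ is $Q^{-1}$, where $Q=(\xi,\xi')^T\Sigma\,(\xi,\xi')$. Its determinant is the homogeneous quartic

$$\Phi(\xi,\xi')=\det Q=\langle\Sigma\xi,\xi\rangle\langle\Sigma\xi',\xi'\rangle-\langle\Sigma\xi,\xi'\rangle\langle\Sigma\xi',\xi\rangle .$$

The space $E_0=\{f\in E_+:B_0^TAf=0\}$ has dimension at least two, and $\Sigma=A$ on it. By (b), $\langle\Sigma f,f\rangle\ge c\|f\|^2$ on $E_0$. In particular, $h:=\|\Sigma\|\ge c$.

We claim that $|\Phi(f,g)|\ge ch/4$ for some unit vectors $f,g$. Suppose first that $|\langle\Sigma f,f\rangle|\ge h/4$ for some unit $f$. Then any unit $g\in E_0$ orthogonal to $\Sigma f$ proves the claim. Otherwise, the symmetric part of $\Sigma$ has norm less than $h/4$. Choose unit $f,g$ with $\langle\Sigma f,g\rangle=h$. Then $\langle\Sigma g,f\rangle\le-h/2$, and $\Phi(f,g)\ge h^2/2-h^2/16\ge ch/4$.

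On every line in $E\times E$ with direction $(f,g)/\sqrt2$, the polynomial $\Phi$ therefore has leading coefficient at least $ch/16$ in absolute value. The inequality $|\Phi|\le th$ forces the Gaussian coordinate along that line to lie within $Ct^{1/4}$ of one of four complex roots. Hence

$$\mathbb P\big(|\det Q|\le th\mid B_0\big)\le Ct^{1/4}.$$

Outside this event, the entries of $Q^{-1}$ are at most $\|B\|^2/t$, because those of $Q$ are at most $h\|B\|^2$.

Take $t=(n\ell^2)^{-4}$ and sum over the pairs of random columns. We obtain $\|X\|\le n^C$ except with probability $C/n$. Equations (4.2) and (4.3) finish the proof. □

*Proof of Theorem 4.3.* Increase $s_1$ so that $L=n^{s_1}$ is admissible in Lemma 4.1 for every subspace of $H_{n^2}$, when $n$ is large. Simultaneous trigonometric approximation of $u^*$ and its derivatives gives $e\le Cn^{2-s}$.

Condition on the event of Proposition 4.4. Apply Lemma 4.1 with $\beta=n^{-s_1}$ and $\tau=nN^{-1/2}$, and set $s_0=8s_1+3$. For $s>s_0$ and $N\ge n^{2s_0}$, we have $e+\tau\le Cn^{-8s_1-1}$, so its hypothesis holds for large $n$. The additional failure probability is $2/n^2$. The error is at most

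$$3n^{5s_1}\big(Cn^{2-s}+nN^{-1/2}\big)\le n^{s_0}\big(n^{-s}+N^{-1/2}\big). \qquad\square$$

## 5 Conclusions and future work

The sample-based Monge-Ampère equation has equally many equations and unknowns, but a nontrivial optimal map destroys this balance region by region. For localized features on the torus, this limits the resolution long before the number of features approaches the number of samples. Sharper localization makes the bound more restrictive. For splines, a convex solution can move mass only by the order of the mesh width in $L^2$, which quantifies the locality required in [11]. For sufficiently smooth maps, random features remove the obstruction without changing the equation.

Several questions remain. The lower bound matching the logarithmic threshold is proved only in dimension one, and we have none for Gaussian kernels. We have not treated polynomial features on $\mathbb R^d$, feature counts above $N/(C\log N)$, or nonconvex solutions that approximate the optimal map only in mean square.

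The exponent $s_0$ has not been optimized, and no minimax optimality is claimed for Theorem 4.3. It would be useful to know whether some choice of features, independent of the data, keeps $\beta(V_n)$ bounded below for every smooth optimal map.

Finally, our results cover the first local problem of the algorithm in [11]. In later steps the points depend on the whole sample. How many steps the full iteration needs, as a function of the resolution, is left open.
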